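# What a Random Seed Buys: Randomized Sampling Depth on Broadcast Trees Peaks at Exponent One Third

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel decoder draws each batch of tokens independently from their conditional marginals. Wen, Liang and Lu bounded the rounds that deterministic rules need on the $n$ leaves of a $b$-ary broadcast tree with edge correlation $b^{-x}$. They found an exponent that peaks at $1/2$ at the reconstruction threshold $x=1/2$, and they left randomized rules open. We show how far randomization improves their bounds. In the Gaussian model it saves a power of $n$ at every correlation. At fixed accuracy, the optimal number of rounds is of order $n^{1/(1+4x)}$ for $x>1/2$, $n^{1/3}/\log n$ at the threshold, and $n^{2x/(1+4x)}$ for $1/4<x<1/2$. For $x\le1/4$ the exponent is at most $1/4$. The lower bounds hold for every randomized value-adaptive rule with exact conditionals, also in total variation, and random delays attain them. In the binary model we prove the same order $n^{1/(1+4x)}$ for $x\ge6$. Finally, a Gaussian decoder that may generate the latent nodes needs of order $\log n$ rounds, even if it is randomized and only its leaves are judged.

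## 1 Introduction

A masked diffusion sampler fills many positions with one model call (Austin et al., 2021). The positions of a call do not see one another, so the output is biased even when the model is exact. For a deterministic choice of batches, this bias is a sum of nonnegative costs, one per round (Ben-Hamu et al., 2025). Many samplers choose their batches at random. Their output is a mixture, and the errors of its components can cancel. How many rounds does this cancellation save on hierarchical data, and can it replace a plan?

Wen, Liang and Lu (2026) study the deterministic problem on broadcast trees, with the leaves as tokens and the internal nodes as a plan. Take the complete $b$-ary tree of height $h$, with root $o$ and $n=b^h$ leaves. The Gaussian model is
$$Z_o\sim N(0,1),\qquad Z_v=\rho Z_{\mathrm{pa}(v)}+\sqrt{1-\rho^2}\,\xi_v,$$
with independent standard Gaussian $\xi_v$ and $0<\rho<1$. In the binary model the root is a uniform sign, and each child agrees with its parent with probability $(1+\theta)/2$. Write the edge correlation, $\rho$ or $\theta$, as $b^{-x}$.

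For $x>1/2$ they prove that a deterministic rule needs of order $\min\{n,(n/\varepsilon)^{1/(4x)}\}$ rounds to reach forward Kullback–Leibler (KL) divergence $\varepsilon$. With the plan, $h+1$ rounds are enough. Their lower bounds add up the costs of the rounds and therefore do not apply to mixtures. Our contributions concern this remaining case.

- *The limit of randomization.* We determine the randomized depth of the Gaussian tree up to constant factors for every $x>1/4$ (Theorem 4). This range includes the threshold and an interval above it. The exponent still peaks at the threshold, now with value $1/3$ (Corollary 6). We also determine the depth of the binary tree at weak correlation (Theorem 5).
- *How to randomize.* It is optimal to start the subtrees after independent uniform delays. The schedule never looks at the generated values. In the Gaussian model it beats every deterministic value-adaptive rule by a power of $n$, for every $\rho$.
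- *What a plan still buys.* With access to the internal nodes, the Gaussian depth is of order $\log n$, even for randomized rules that are judged on the leaf law alone (Theorem 7). A seed therefore does not replace a plan.

| regime | deterministic rules (Wen, Liang and Lu, 2026) | randomized rules (this paper) |
|---|---|---|
| Gaussian, $x>1/2$ | $n^{1/(4x)}$ | $n^{1/(1+4x)}$ |
| Gaussian, $x=1/2$ | between $\sqrt n/h^2$ and $\sqrt n$ | $n^{1/3}/h$ |
| Gaussian, $1/4<x<1/2$ | exponent in $[\frac1{4-4x},\frac{2x}{1+2x}]$ | $n^{2x/(1+4x)}$ |
| Gaussian, $x\le1/4$ | exponent $\frac1{4-4x}$ | exponent in $[x,\frac1{5-4x}]$ |
| binary, $x\ge6$ | $n^{1/(4x)}$ | $n^{1/(1+4x)}$ |
| Gaussian with a plan, leaf law | at most $h+1$ | $h$ |

*Table 1: Rounds at fixed accuracy. A single function of $n$ or $h$ gives the order up to constant factors.*

Section 2 defines randomized depth, and Section 3 develops the test behind the lower bounds. Section 4 treats decoders without a plan, Section 5 treats decoders with one, and Section 6 concludes. The appendices contain the proofs.

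### 1.1 Related Work

We first discuss randomized schedules and then the tools we borrow.

Wen, Liang, Lu and Lin (2026) introduce serial depth and ask whether its lower bounds survive randomization. Li, Jin and Wei (2026) construct targets on which they do not, at a fixed number of rounds. Wu (2026) shows that randomization lowers the depth of balanced strings and of the Beta–Bernoulli law from order $\log^2n$ to order $\log\log n$. The converses in that paper cover all randomized adaptive rules. Like ours, they use a martingale of the sampler and one test for all components of the mixture. Anari, Gao and Rubinstein (2024) prove a polynomial lower bound for a different problem, in which the target is unknown and must be queried.

The closest precedent for our upper bounds is Li, Jin, Wei and Wang (2026). For a fixed finite system that tends to a product law, they show that the leading error of a schedule mixture weights each pair interaction by the *square* of its collision probability. This is the mechanism that random delays exploit. Here the correlation is fixed and the dimension grows, so we need estimates that are uniform in the dimension.

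The sparse-to-dense stages and the precision recursion in Appendix C come from Wen, Liang and Lu (2026). Random initial delays are a classical scheduling device (Leighton, Maggs and Rao, 1994). The positivity of Gaussian regressions in Lemma 8 is standard (Karlin and Rinott, 1983), and so is the supermodular comparison in Lemma 14 (Christofides and Vaggelatou, 2004). Our passage from Fisher information to forward KL is modeled on the HWI argument of Otto and Villani (2000).

## 2 Broadcast Trees and Randomized Rules

This section fixes the notation and defines the quantity we bound.

### 2.1 Notation

Leaves have height $0$, and $X_i=Z_i$ for a leaf $i$. The leaves below $v$ form the set $L(v)$, and $P$ denotes the target law. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $b$ and the edge correlation. For the Gaussian model put
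$$\eta=1-\rho^2,\quad A=b\rho^2,\quad G_k=\sum_{j=0}^{k-1}A^j,\quad \Xi_k=\sum_{j=0}^{k}(b\rho^4)^j,\quad \tau_k=\frac{b^k}{G_{k+1}}.$$
The reconstruction threshold is $A=1$, that is, $x=1/2$. The sums $\Xi_k$ are bounded exactly when $x>1/4$. For $k\ge1$,
$$\tau_k\asymp b^k\ \ (x>\tfrac12),\qquad \tau_k\asymp b^k/k\ \ (x=\tfrac12),\qquad \tau_k\asymp b^{2xk}\ \ (x<\tfrac12).\tag{1}$$

### 2.2 Rules and Depth

**Definition 1 (Randomized depth).** A *randomized rule* first draws a seed, independent of all later draws. In round $t$, with $R_t$ the set generated so far, it selects a batch $S_t$ of new leaves as a measurable function of the seed and the history. It draws the $X_i$, $i\in S_t$, independently from $P(X_i\in\cdot\mid X_{R_t})$ and sets $R_{t+1}=R_t\cup S_t$. Let $Q$ be the law of the output after the seed is discarded. The depth $D^{\mathrm r}_\varepsilon$ is the least $D$ such that some rule finishes within $D$ rounds on every run and has $\mathrm{KL}(P\|Q)\le\varepsilon$.

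We allow empty batches, which does not change the depth. An expectation without a subscript is over a run of the sampler.

All upper bounds use one construction. Split a set of leaves into blocks of $\ell$ leaves, and fix an order within each block. The *delay schedule* draws independent uniform delays $\omega_v\in\{0,\dots,\ell-1\}$ and generates the $k$th leaf of block $v$ in round $k+\omega_v$. It takes fewer than $2\ell$ rounds.

## 3 The Deficit of a Round

A lower bound for mixtures needs an error that has the same sign for every rule. Section 3.1 turns such an error into a divergence bound, and Section 3.2 finds one in the Gaussian model.

### 3.1 A One-Sided Test

**Lemma 2 (One-sided test).** *Let $T$ be a function of the leaves with $\mathbb E_PT=0$ and $\mathbb E_PT^2\le\sigma^2$. Suppose that the output of a sampler satisfies $T\le M-\Delta$, where $\Delta>0$ is a constant and $M$ is a function of the run with $\mathbb EM=0$ and $\mathbb EM^2\le\sigma^2$. Then, with $r=\Delta^2/(4\sigma^2)$,*
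$$\mathrm{KL}(P\|Q)\ge\log(1+r),\qquad \mathrm{TV}(P,Q)\ge1-(1+r)^{-1/2}.\tag{2}$$

The lemma does not require a bound on the variance of $T$ under $Q$, which a mixture can make very large.

### 3.2 Lost Covariance

In the Gaussian model, fix a height $k\ge1$ and let $Y$ be the vector of sums $Y_v=\sum_{i\in L(v)}X_i$ over the nodes $v$ of that height. Let $\Gamma=\operatorname{Cov}_P(Y)$. For a round $t$, let $C_t=\operatorname{Cov}_P(Z_{S_t}\mid Z_{R_t})$, and let $a_t$ be the matrix of coefficients of $Z_{S_t}$ in $\mathbb E_P[Y\mid Z_{R_{t+1}}]$. Both matrices are computed with $R_t$ and $S_t$ treated as fixed sets. The *deficit* of a run is
$$\mathcal D=\sum_v\sum_t\ \sum_{i\ne j\in S_t}(a_t)_{vi}\,(C_t)_{ij}\,(a_t)_{vj}.\tag{3}$$

**Proposition 3 (Covariance deficit).** *Every term of (3) is nonnegative. If $\mathcal D\ge\Delta$ on every run, then (2) holds with $r=c\Delta^2/\|\Gamma\|_F^2$. The same is true for rules that also generate internal nodes, with $P$ and $Q$ the leaf laws.*

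The conditional mean of $Y$ remains a martingale under the sampler, whatever the rule does. Its accumulated variance falls short of $\operatorname{tr}\Gamma$ by exactly $\mathcal D$, and no later round or other seed can make up the difference (Appendix A).

## 4 Randomized Generation of the Leaves

Section 4.1 treats the Gaussian model and Section 4.2 the binary model. Section 4.3 compares the exponents with the deterministic ones.

### 4.1 The Gaussian Tree

**Theorem 4 (Gaussian tree).** *For all $h\ge1$ and $1/n\le\varepsilon\le1/2$:*

*(i) if $x>1/2$, then $D^{\mathrm r}_\varepsilon\asymp(n/\varepsilon)^{1/(1+4x)}$;*

*(ii) if $x=1/2$, then $D^{\mathrm r}_\varepsilon\asymp(n/\varepsilon)^{1/3}/h$;*

*(iii) if $1/4<x<1/2$, then $D^{\mathrm r}_\varepsilon\asymp(n/\varepsilon)^{2x/(1+4x)}$.*

*For fixed $\varepsilon\in(0,1/2]$ and $h\to\infty$:*

*(iv) if $x\le1/4$, then $n^{x-o(1)}\le D^{\mathrm r}_\varepsilon\le n^{1/(5-4x)+o(1)}$.*

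*The upper bounds use schedules that depend on the seed alone. The orders in $n$ are the same for any fixed total variation tolerance in $(0,1)$.*

By (1), the first three cases are one statement: the depth is of order $\tau_k$, where $n(\rho^4/b)^k\asymp\varepsilon$.

For the lower bound, each leaf contributes a nonnegative share of the covariance between $Y_v$ and the hidden node $Z_v$. No share exceeds a fraction $1/(\eta\tau_k)$ of the total. Two leaves of one round lose at least the product of their shares. A rule with much fewer than $\tau_k$ rounds must therefore lose a definite amount in every subtree, and Proposition 3 detects the sum of these losses (Appendix B).

For the upper bound, a fixed schedule on blocks of $\ell$ leaves loses the whole dependence of a fraction $1/\ell$ of the pairs from different blocks. Random delays instead lose about a fraction $1/\ell$ of the dependence of every such pair. Divergence is locally quadratic, which suggests a gain of a factor $\ell$. Each component of the mixture is nevertheless far from $P$ in KL, so we do not expand the likelihood. We bound the Fisher information of the mixture one block at a time and convert it to forward KL (Appendix C).

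### 4.2 The Binary Tree

**Theorem 5 (Binary tree at weak correlation).** *Let $h\ge1$ and $0<\varepsilon\le1/2$. If $b\theta\le1/6$, then*
$$D^{\mathrm r}_\varepsilon\ge c\min\{n,(n/\varepsilon)^{1/(1+4x)}\}.$$
*If $\theta\le b^{-6}$, this bound is attained up to a constant factor.*

Binary conditional means are nonlinear. An adaptive rule could try to exploit this by putting nearby leaves in one round to push a subtree sum away from zero. We add a local statistic to the test, which loses more from each such pair than the subtree sums can gain (Appendix D).

### 4.3 The Peak at One Third

For fixed $\varepsilon$, let $a^{\mathrm r}=\limsup_{h\to\infty}\log D^{\mathrm r}_\varepsilon/\log n$.

**Corollary 6 (Peak of the randomized exponent).** *In the Gaussian model,*
$$a^{\mathrm r}=\frac{\min\{1,2x\}}{1+4x}\quad\text{for }x\ge\tfrac14,\qquad 0<a^{\mathrm r}<\tfrac14\quad\text{for }x<\tfrac14.$$
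*Its maximum is $1/3$ and is attained only at the reconstruction threshold. For every $\rho$ it is strictly smaller than the deterministic exponent.*

The formulas follow from Theorem 4. For the comparison, Wen, Liang and Lu (2026) prove that the deterministic exponent equals $1/(4x)$ for $x\ge1/2$ and is at least $1/(4-4x)$ for $x<1/2$. The latter exceeds $1/(5-4x)$, and it exceeds $2x/(1+4x)$ because $8x^2-4x+1>0$.

## 5 Randomized Generation with a Plan

This section lets a rule generate any internal nodes it chooses, in any order, provided that it generates all leaves.

**Theorem 7 (A plan judged by its leaves).** *In the Gaussian model, for every $\rho$, a randomized rule of this kind whose leaf law satisfies $\mathrm{KL}(P\|Q)\le1/2$ needs at least $ch$ rounds.*

Level-by-level generation is exact in $h+1$ rounds, so the order is tight. The logarithmic lower bound of Wen, Liang and Lu (2026) concerns deterministic rules and the joint law of all nodes in the binary model, and they point out that it gives no bound for the leaf law. Theorem 7 shows that a Gaussian decoder cannot hide its errors in a plan that is later discarded (Appendix E).

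## 6 Conclusion

We asked how far randomization lowers the depth of broadcast trees. In the Gaussian model it always saves a power of $n$, and a power of $n$ always remains. Below the threshold the deterministic exponent $\alpha=1/(4x)$ becomes $\alpha/(1+\alpha)$. At the threshold the depth is of order $n^{1/3}/\log n$, against $\log n$ with a plan.

We have not determined the Gaussian exponent for $x<1/4$ or the binary exponent for $x<6$. Unlike the deterministic lower bounds, ours assume exact conditionals. They do not cover predictors tuned to offset the deficit, such as those of Li, Jin, Wei and Wang (2026).

## Appendix A. The Test and the Deficit

This appendix proves Lemma 2 and Proposition 3.

**Proof of Lemma 2.** The function $\psi(y)=y+\sqrt{1+y^2}$ is positive and increasing, and $\psi(y)\psi(-y)=1$. Put $a=\Delta/2$ and $s^2=\sigma^2+a^2$. For densities $p,q$ and $\lambda>0$, the inequality of arithmetic and geometric means gives
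$$2\int\sqrt{pq}\le\mathbb E_Q\psi(\lambda(T+a))+\mathbb E_P\psi(-\lambda(T+a)).$$
The first term is at most $\mathbb E\psi(\lambda(M-a))$. By Jensen's inequality, each term is therefore at most $-\lambda a+\sqrt{1+\lambda^2s^2}$. The choice $\lambda=a/(s\sigma)$ gives $\int\sqrt{pq}\le\sigma/s=(1+r)^{-1/2}$. Now use $\mathrm{KL}\ge-2\log\int\sqrt{pq}$ and $\mathrm{TV}\ge1-\int\sqrt{pq}$. ∎

**Lemma 8 (Positivity).** *Let $\kappa=\eta/(2b+2)$. In the Gaussian model, for every set $R$ of nodes:*

*(i) the entries of $\operatorname{Cov}_P(Z\mid Z_R)$ are nonnegative and nonincreasing in $R$;*

*(ii) the coefficients of $\mathbb E_P[Z_l\mid Z_R]$ are nonnegative for every node $l$;*

*(iii) $\operatorname{Cov}_P(Z_{R^c}\mid Z_R)\succeq\kappa I$;*

*(iv) if the path from $i$ to $j$ avoids $R$, then $\operatorname{Cov}_P(Z_i,Z_j\mid Z_R)\ge\kappa(\kappa\rho)^{\operatorname{dist}(i,j)}$.*

**Proof.** The precision matrix $\Omega$ of all nodes has diagonal entries at most $(1+b\rho^2)/\eta$, entries $-\rho/\eta$ on edges, and zeros elsewhere. Hence $\|\Omega\|\le1/\kappa$, and $\Pi=I-\kappa\Omega$ has nonnegative entries and spectrum in $[0,1)$. Therefore
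$$\operatorname{Cov}_P(Z_{R^c}\mid Z_R)=\kappa\sum_{m\ge0}(\Pi_{R^cR^c})^m.$$
This is a sum over walks that avoid $R$, and it gives (i), (iii) and (iv). The coefficient of $Z_i$ in (ii) is $\operatorname{Cov}_P(Z_l,Z_i\mid Z_{R\setminus i})/\operatorname{Var}_P(Z_i\mid Z_{R\setminus i})\ge0$. ∎

**Proof of Proposition 3.** Nonnegativity follows from Lemma 8. Consider the linear forms
$$m_t=\mathbb E_P[Y\mid Z_{R_t}],\qquad e_t=Z_{S_t}-\mathbb E_P[Z_{S_t}\mid Z_{R_t}].$$
For every fixed sequence of batches that covers the leaves,
$$m_{t+1}-m_t=a_te_t,\qquad Y=\sum_ta_te_t,\qquad \sum_ta_tC_ta_t^\top=\Gamma.\tag{4}$$
These are algebraic identities, so they hold on every run of an adaptive rule.

Given the seed and the past, the sampler draws $e_t$ from $N(0,\operatorname{diag}C_t)$. Thus $m_t$ is a martingale with final value $Y$. Its increments are conditionally Gaussian with covariance $\Gamma_t=a_t(\operatorname{diag}C_t)a_t^\top$. Since $\operatorname{diag}C_t\preceq I\preceq C_t/\kappa$, every run satisfies
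$$\sum_t\Gamma_t\preceq\Gamma/\kappa.\tag{5}$$

Put $T=|Y|^2-\operatorname{tr}\Gamma$. By (3) and (4), $T=M-\mathcal D$, where
$$M=\sum_t\bigl(2m_t^\top a_te_t+|a_te_t|^2-\operatorname{tr}\Gamma_t\bigr).$$
The summands are martingale differences with conditional variances $4m_t^\top\Gamma_tm_t+2\|\Gamma_t\|_F^2$. The matrix $\Gamma_t$ is positive semidefinite and known before the draws of round $t$. Conditional Jensen and two uses of (5) give
$$\mathbb E\sum_tm_t^\top\Gamma_tm_t\le\mathbb E\sum_tY^\top\Gamma_tY\le\frac1\kappa\,\mathbb E\,Y^\top\Gamma Y=\frac1\kappa\operatorname{tr}\Bigl(\Gamma\,\mathbb E\sum_t\Gamma_t\Bigr)\le\frac{\|\Gamma\|_F^2}{\kappa^2}.$$
Also $\sum_t\|\Gamma_t\|_F^2\le\|\sum_t\Gamma_t\|_F^2\le\|\Gamma\|_F^2/\kappa^2$. Hence $\mathbb EM^2\le6\|\Gamma\|_F^2/\kappa^2$. Since $\mathbb E_PT^2=2\|\Gamma\|_F^2$, Lemma 2 applies. ∎

## Appendix B. Gaussian Tree: Lower Bounds

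This appendix bounds the deficit of every leaf-only rule and deduces the lower bounds of Theorem 4.

**Proposition 9.** *Let $1\le k\le h$. Every randomized rule with $D\le\eta\tau_k/2$ rounds satisfies (2) with $r=c\,n(\rho^4/b)^k/\Xi_{h-k}$.*

**Proof.** Fix a node $v$ of height $k$ and the batches of one run. For $i\in S_t$ put
$$a_i=(a_t)_{vi},\qquad w_i=\operatorname{Cov}_P(X_i,Z_v\mid X_{R_t}).$$
Taking the covariance of the middle identity of (4) with $Z_v$ gives
$$\sum_ia_iw_i=\operatorname{Cov}_P(Y_v,Z_v)=(b\rho)^k=:\mu.$$

Every leaf is at distance at least $k$ from $v$, so $0\le w_i\le\rho^k$ by Lemma 8(i). Every leaf also has $\operatorname{Cov}_P(Y_v,X_i)\le G_{k+1}$, and its variance given all other leaves is at least $\eta$. The formula for regression coefficients then gives $0\le a_i\le G_{k+1}/\eta$. Hence
$$0\le a_iw_i\le\frac{\mu}{\eta\tau_k}\le\frac\mu{2D}.$$

For $i,j\in S_t$,
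$$(C_t)_{ij}=\operatorname{Cov}_P(X_i,X_j\mid X_{R_t},Z_v)+\frac{w_iw_j}{\operatorname{Var}_P(Z_v\mid X_{R_t})}\ge w_iw_j.$$
By Cauchy–Schwarz over the rounds, the contribution of $v$ to (3) is at least
$$\sum_t\Bigl(\sum_{i\in S_t}a_iw_i\Bigr)^2-\sum_i(a_iw_i)^2\ge\frac{\mu^2}D-\frac{\mu^2}{2D}\ge\frac{\mu^2}{\tau_k}=\rho^{2k}b^kG_{k+1}.$$
With $N=n/b^k$, we may therefore take $\Delta=N\rho^{2k}b^kG_{k+1}$.

The diagonal entries of $\Gamma$ are at most $b^kG_{k+1}$. If $v$ and $v'$ meet $j$ levels higher, then $\Gamma_{vv'}=\mu^2\rho^{2j}\le b^kG_{k+1}\rho^{2j}$, and each $v$ has at most $b^j$ such partners. Thus
$$\|\Gamma\|_F^2\le N(b^kG_{k+1})^2\,\Xi_{h-k}.\tag{6}$$
Proposition 3 completes the proof. ∎

**Proof of the lower bounds in Theorem 4.** Let $x>1/4$. Then $\Xi_{h-k}$ is bounded, and we may take $r=c_1nb^{-(1+4x)k}$ with $c_1\le1$. Choose the largest integer $k$ with $r>2\varepsilon$. Then $b^k\asymp(n/\varepsilon)^{1/(1+4x)}$, and $\varepsilon\ge1/n$ ensures $k\le h$. If $k<1$, then $n/\varepsilon$ is bounded and the claim is trivial. Otherwise $\log(1+2\varepsilon)\ge\varepsilon$ gives $D^{\mathrm r}_\varepsilon>\eta\tau_k/2$, and (1) gives (i)–(iii). For total variation, replace $2\varepsilon$ by a large constant.

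If $x\le1/4$, then $\Xi_{h-k}\le h(b\rho^4)^{h-k}$, so $r\ge c\,b^{4x(h-2k)}/h$. This tends to infinity for $k=\lfloor\beta h\rfloor$ with any fixed $0<\beta<1/2$. Since $\tau_k\asymp n^{2x\beta}$, the lower bound in (iv) follows. ∎

## Appendix C. Gaussian Tree: Upper Bounds

Appendix C.1 puts one stage of the schedule in a normal form, Appendix C.2 bounds its cost, and Appendix C.3 distributes the rounds among the stages.

### C.1 Stages

Let $\mathcal P_s$ consist of the leftmost leaf of each subtree of height $s$. We first generate the single leaf of $\mathcal P_h$. For $s=h,\dots,1$, stage $s$ then generates the *new* leaves $\mathcal P_{s-1}\setminus\mathcal P_s$.

A stage has an integer parameter $d\ge1$. If $s+d\le h$, it runs the delay schedule on the $N=nb^{-s-d}$ subtrees of height $s+d$, each of which has $\ell=(b-1)b^d$ new leaves. If $s+d>h$, it generates its leaves one at a time, without error. In both cases it uses at most $2b^{d+1}$ rounds. Different stages use independent delays. By the chain rule, $\mathrm{KL}(P\|Q)$ is then the sum of the conditional divergences of the stages, which we call their costs.

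Fix a stage with $s+d\le h$ and condition on $X_{\mathcal P_s}$. Let $\zeta$ be the vector of block roots minus its conditional mean, and let $K$ be its covariance. Write $v(i)$ for the block of a leaf $i$, and put
$$\lambda_s=\frac{\rho^{2s}}{1-\rho^{2s}},\qquad \Theta=1+\eta\lambda_sG_d,\qquad u^2=\frac{\lambda_s\rho^{2d}}{\Theta^2}.$$

**Lemma 10 (Normal form).** *For each new leaf $i$ there is a variable $y_i$ that is an invertible affine function of $X_i$, given $X_{\mathcal P_s}$ and the preceding new leaves of its block, such that*
$$y_i=u_i\zeta_{v(i)}+\chi_i,\qquad 0\le u_i\le u.$$
*Under $P$, the $\chi_i$ are independent standard Gaussians, independent of $\zeta$. Moreover,*
$$\ell u^2\|K\|\le(b-1)/\Theta,\qquad \|K\|_F^2\le N\,\Xi_h.$$

**Proof.** Regress $X_i$ on the root of its block, the leaves of $\mathcal P_s$ in the block, and the preceding new leaves of the block. Let $\chi_i$ be the standardized residual. The Markov property gives the stated independence. Removing the known terms and centering the root gives $y_i$, and $u_i\ge0$ by Lemma 8(ii).

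The observed leaves below a node give a Gaussian likelihood for its value, and $u_i^2$ is the amount by which leaf $i$ raises the precision of this likelihood at the block root. The precision at a node is the sum of $g(\lambda)=\rho^2\lambda/(1+\eta\lambda)$ over the precisions $\lambda$ of its children. When only $\mathcal P_s$ is observed, the precision at height $s$ is $\lambda_s$, and above that height $\lambda_{j+1}=A\lambda_j/(1+\eta\lambda_j)$. By induction,
$$\lambda_{s+d}=\frac{A^d\lambda_s}{\Theta},\qquad\prod_{j=s}^{s+d-1}(1+\eta\lambda_j)=\Theta.$$

A new leaf is the only leaf of $\mathcal P_{s-1}$ in its subtree of height $s-1$. It therefore raises the precision at height $s$ by $\lambda_s$. Since $g$ is increasing and concave, passing from height $j$ to height $j+1$ multiplies this increment by at most $g'(\lambda_j)=\rho^2/(1+\eta\lambda_j)^2$. Hence $u_i^2\le u^2$.

Finally, $K^{-1}\succeq\lambda_{s+d}I$ gives the bound on $\|K\|$. Lemma 8(i) gives $0\le K_{vw}\le\rho^{\operatorname{dist}(v,w)}$, and hence the bound on $\|K\|_F$. ∎

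### C.2 The Cost of a Stage

**Proposition 11 (Random delays).** *The cost of the stage is at most $Cu^4\|K\|_F^2$.*

**Proof.** The change of variables in Lemma 10 does not depend on the delays. Drawing $X_i$ from its conditional marginal is the same as drawing $y_i$ from its conditional marginal, so we work with $y$. Let $p$ be its target density, with covariance $\Sigma$. Let $q_\omega$ be its output density for delays $\omega$, and let $q$ be the average of the $q_\omega$. Put
$$\delta=u^2\|K\|\le C/\ell,\qquad F=u^2\|K\|_F.$$

*Step 1: fixed delays.* Let $t(i)$ be the round of leaf $i$, and let $K_t$ be the covariance of $\zeta$ under $P$ given the rounds before $t$. Then
$$K_t^{-1}=K^{-1}+\operatorname{diag}_v\Bigl(\sum_{v(i)=v,\ t(i)<t}u_i^2\Bigr).$$
We have $0\preceq K_t\preceq K$, and also $0\le K_t\le K$ entrywise by Lemma 8(i). Define
$$U_{ij}=u_iu_j(K_{t(i)})_{v(i)v(j)}\mathbf 1\{t(j)=t(i)\},\qquad H_{ij}=u_iu_j(K_{t(i)})_{v(i)v(j)}\mathbf 1\{t(j)<t(i)\},$$
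and put $V=U-\operatorname{diag}U$ and $B=I-H$. There are fewer than $2\ell$ rounds, each with at most one leaf per block. Therefore
$$0\preceq U\preceq\delta I,\qquad\|V\|\le\delta,\qquad\|V\|_F^2\le2\ell F^2,\qquad\|H\|_F^2\le2\ell^2F^2.$$

The vector of innovations is $By$. It is centered Gaussian with covariance $I+U$ under $p$ and $I+\operatorname{diag}U$ under $q_\omega$. Since $I\preceq\Sigma\preceq(1+\ell\delta)I$, it follows that $\|B\|^2\le1+\delta$ and that the covariance $\Sigma_\omega$ of $q_\omega$ satisfies $\Sigma_\omega\preceq(1+\delta)\Sigma\preceq C_1I$. The difference of the precision matrices is
$$E_\omega:=\Sigma_\omega^{-1}-\Sigma^{-1}=B^\top WB,$$
where
$$W=(I+\operatorname{diag}U)^{-1}-(I+U)^{-1}=(I+\operatorname{diag}U)^{-1}V(I+U)^{-1}.$$
Thus $\|W\|\le\delta$, $\|W-V\|_F\le2\delta\|V\|_F$ and $\|E_\omega-W\|_F\le C\delta\|H\|_F$. Writing $V_\omega$ for $V$, we obtain
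$$\|E_\omega\|\le C,\qquad\|E_\omega-V_\omega\|_F\le CF.\tag{7}$$

*Step 2: changing one delay.* Let $\omega$ and $\omega'$ differ only at block $v$. Each difference $K_t-K_t'$ has rank at most one and operator norm at most $\|K\|$, so its Frobenius norm is at most $\|K\|$. This controls the entries of $U-U'$ and $H-H'$ with neither index in block $v$. For the remaining entries, use that every row of $K_t$ and of $K'_t$ has Euclidean norm at most $\|K\|$. Summing over rounds gives
$$\|U-U'\|_F^2\le C\ell\delta^2,\qquad\|H-H'\|_F^2\le C\ell^2\delta^2.$$
The resolvent identity gives $\|W-W'\|_F\le2\|U-U'\|_F$. Hence $J=E_\omega-E_{\omega'}$ satisfies
$$\|J\|_F\le C\|W-W'\|_F+C\delta\|H-H'\|_F\le C\ell^{-1/2}.$$
The sum of the two KL divergences between $q_\omega$ and $q_{\omega'}$ equals $\frac12\operatorname{tr}(J\Sigma_\omega J\Sigma_{\omega'})$. Consequently,
$$\int(\sqrt{q_\omega}-\sqrt{q_{\omega'}})^2\le C/\ell.\tag{8}$$

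*Step 3: Fisher information.* Put $f=\log(q/p)$ and $\mathcal I=\int|\nabla f|^2q$. We have $\nabla f(y)=-\mathbb E[E_\omega y\mid y]$. Let $V^v_\omega$ consist of the rows of $V_\omega$ in block $v$, and let $\omega_{-v}$ be the other delays. By (7) and conditional Jensen,
$$\mathcal I\le CF^2+2\sum_v\mathbb E\bigl|\mathbb E[V_\omega^vy\mid y,\omega_{-v}]\bigr|^2.\tag{9}$$

Fix $v$ and $\omega_{-v}$. Write $V_j$ and $q_j$ for $V^v_\omega$ and $q_\omega$ when $\omega_v=j$, and let $\bar V$ and $\bar q$ be their averages over $j$. Put $r_v^2=u^4\sum_wK_{vw}^2$, so that $\sum_vr_v^2=F^2$.

The rows of $V_j$ have norm at most $r_v$. They belong to different rounds, so their supports are disjoint. Also, a given entry of $V_j$ is nonzero for at most one $j$. Therefore
$$\|V_j\|\le r_v,\qquad\|V_j\|_F^2\le\ell r_v^2,\qquad\|\bar V\|_F^2\le r_v^2.$$
The conditional mean in (9) equals
$$\bar Vy+\frac1\ell\sum_jV_jy\,\frac{q_j-\bar q}{\bar q}.$$
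The first term has second moment at most $C_1r_v^2$. In the second, factor $q_j-\bar q$ as a difference of squares. Cauchy–Schwarz and $\frac1\ell\sum_j(\sqrt{q_j}+\sqrt{\bar q})^2\le4\bar q$ bound its second moment by
$$\frac4\ell\sum_j\int|V_jy|^2(\sqrt{q_j}-\sqrt{\bar q})^2.\tag{10}$$

Put $\nu^2=C_1\ell r_v^2$. Under each $q_{j'}$, the variable $|V_jy|$ has mean at most $\nu$. By the Gaussian Poincaré inequality, its variance is at most $C_1r_v^2$. In (10) use
$$|V_jy|^2\le2\nu^2+2(|V_jy|-\nu)_+^2.$$
The first part contributes at most $C\nu^2/\ell\le Cr_v^2$, by (8) and convexity of the squared Hellinger distance. The second contributes at most $Cr_v^2$, because $(\sqrt{q_j}-\sqrt{\bar q})^2\le q_j+\bar q$. Summing over $v$ gives $\mathcal I\le CF^2$.

*Step 4: forward divergence.* For a Gaussian $p$ with covariance at most $C_1I$, the transport inequality of Talagrand (1996) and the logarithmic Sobolev inequality of Gross (1975) state that
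$$\mathcal W_2^2(q,p)\le2C_1\mathrm{KL}(q\|p)\le C_1^2\,\mathcal I,$$
where $\mathcal W_2$ is the quadratic Wasserstein distance. By (7), $f(y)+C|y|^2$ is the logarithm of a sum of exponentials of convex functions, so it is convex. Thus
$$f(y')\ge f(y)+\nabla f(y)^\top(y'-y)-C|y'-y|^2.$$
Integrate this under an optimal coupling of $y\sim q$ and $y'\sim p$. Since $\int fq\ge0$,
$$\mathrm{KL}(p\|q)=-\int fp\le\sqrt{\mathcal I}\,\mathcal W_2+C\mathcal W_2^2\le C\mathcal I\le CF^2.\qquad∎$$

### C.3 Assembly

**Proof of the upper bounds in Theorem 4.** We may assume that $h$ is large, since $D^{\mathrm r}_\varepsilon\le n$. Note that $\lambda_s\asymp\rho^{2s}$.

Let $x>1/4$. Then $\|K\|_F^2\le CN$, and a stage costs at most $Cn\phi(s,d)$, where
$$\phi(s,d)=\frac{(\rho^4/b)^{s+d}}{(1+\rho^{2s}G_d)^4}.$$
Take an integer $k\ge h/(1+4x)$, and put $d_*=\lceil\log_b\tau_k\rceil$ and $s_*=k-d_*$. By (1), $k/2\le d_*\le k$. We also have $\rho^{2s_*}G_{d_*}\ge c$ in each of the three cases:

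- if $A<1$, then $s_*$ is bounded;
- if $A=1$, then $\rho^{2s_*}\ge1/(k+1)$ and $G_{d_*}=d_*$;
- if $A>1$, then $\rho^{2s_*}A^{d_*}\ge\rho^{2k}\tau_k\ge c$.

Bound the denominator of $\phi(s,d_*)$ below by $1$ for $s\ge s_*$ and by $c\rho^{-8(s_*-s)}$ for $s<s_*$. This gives
$$\phi(s,d_*)\le C(\rho^4/b)^k(b\rho^4)^{|s-s_*|}.$$

For $d\ge2$ we have $\phi(s,d-1)\le C_2\phi(s,d)$, with $C_2=b\rho^{-4}(1+A)^4$. Fix $0<\gamma\le1/(4+16x)$ such that $C_2^\gamma b\rho^4<1$, and give stage $s$ the parameter
$$d_s=d_*-\lfloor\gamma|s-s_*|\rfloor.$$
Since $|s-s_*|\le(1+4x)k$, we have $d_s\ge k/4\ge1$. The bounds on the costs and on the round counts now both decay geometrically in $|s-s_*|$. The schedule therefore uses at most $C\tau_k$ rounds and has divergence at most $C_3n(\rho^4/b)^k$, with $C_3\ge1$.

Choose the least integer $k$ for which $C_3n(\rho^4/b)^k\le\varepsilon$. It satisfies $k\ge h/(1+4x)$ and $b^k\asymp(n/\varepsilon)^{1/(1+4x)}$. Then (1) gives (i)–(iii).

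For $x\le1/4$, use the same $d$ in every stage and the bound $\|K\|_F^2\le N\|K\|^2$. By Lemma 10, a stage costs at most
$$\frac{CN}{\ell^2\Theta^2}\le Cn\,b^{-3d}A^{-2d}(b\rho^4)^{-s}\le Cn\,b^{-(5-4x)d}.$$
There are $h$ stages, so $Ch(nh/\varepsilon)^{1/(5-4x)}$ rounds suffice. The statements for total variation follow from Pinsker's inequality. ∎

## Appendix D. Binary Tree

This appendix proves Theorem 5. Appendix D.1 shows that conditioning nearly preserves supermodularity. Appendices D.2 and D.3 prove the lower and upper bounds. Throughout, $b\theta\le1/6$, which also holds when $\theta\le b^{-6}$.

### D.1 Tools

For a function of signs, let $\partial_if=\frac12(f|_{X_i=1}-f|_{X_i=-1})$. Call $f$ *supermodular* if $\partial_i\partial_jf\ge0$ for all $i\ne j$. Write $f_R=\mathbb E_P[f\mid X_R]$. Let $h_{ij}$ be the height at which the leaves $i$ and $j$ meet, and put $\pi_{ij}=(2b)^{-h_{ij}}$. For a node $w$ of height $r$,
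$$\sum_{\text{leaves }l}\theta^{\operatorname{dist}(w,l)}\le(b\theta)^r\sum_{j\ge0}(b\theta^2)^j\le2(b\theta)^r.\tag{11}$$

**Lemma 12 (Influence).** *Condition on any set $R$ of leaves.*

*(i) For $w\notin R$, the laws given $Z_w=-1$ and given $Z_w=1$ have a monotone coupling in which a node at distance $r$ from $w$ disagrees with probability at most $\theta^r$.*

*(ii) For distinct leaves $i,j\notin R$, we have $\operatorname{Cov}_P(X_i,X_j\mid X_R)\ge\frac12\theta^{2h_{ij}}$.*

**Proof.** Rooted at any node, the conditional law is a Markov chain on the tree. Along an edge $v\to v'$, the mean of $Z_{v'}$ given $Z_v=z$ is $(\theta z+\mu)/(1+\theta z\mu)$. Here $\mu$ is the posterior mean of $Z_{v'}$ given the observed leaves on its side of the edge. The slope in $z$ is
$$\frac{\theta(1-\mu^2)}{1-\theta^2\mu^2}\in[\theta(1-\mu^2),\theta].$$
Running two chains from $w$ with shared uniform variables proves (i).

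A posterior mean is an odd function of the observations. Flipping them one at a time and using (i) and (11) shows that $|\mu|\le2(b\theta)^r$ at height $r$. The covariance in (ii) is $\operatorname{Var}_P(X_i\mid X_R)\ge1-\theta^2$ times the product of the slopes from $i$ to $j$. The last edge has $\mu=0$, and the path visits each height at most twice. Finally, $(1-\theta^2)\prod_{r\ge1}(1-4\cdot36^{-r})^2\ge\frac12$. ∎

In particular, for $i\in R$,
$$|\partial_if_R|\le\sum_l\theta^{\operatorname{dist}(i,l)}\|\partial_lf\|_\infty.\tag{12}$$

**Lemma 13 (Conditioning).** *Let $f$ be supermodular with $\|\partial_lf\|_\infty\le\Lambda$ for all $l$. For distinct $i,j\in R$,*
$$\partial_i\partial_jf_R\ge\mathbb E_P[\partial_i\partial_jf\mid X_{R\setminus\{i,j\}},\,X_i=X_j=-1]-\tfrac14\Lambda\pi_{ij}.$$

**Proof.** Let $w$ be the nearest common ancestor of $i$ and $j$, and put $r=h_{ij}$. Fix $X_{R\setminus\{i,j\}}$ and condition further on $Z_w$. The branch containing $i$, the branch containing $j$ and the rest of the tree are then independent. Couple each of the two branches monotonically over the two values of its leaf.

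The mixed difference of $f$ over the four coupled configurations telescopes into terms $\partial_l\partial_{l'}f\ge0$, one for each pair of disagreeing leaves from the two branches. Flip $i$ and $j$ first, and keep only their term. Averaging over $Z_w$ with its law given $X_i=X_j=-1$ yields the conditional expectation in the statement.

It remains to account for the dependence of the law of $Z_w$ on $(X_i,X_j)$. Flipping either leaf moves the mean of $Z_w$ by at most $2\theta^r$. By Lemma 12(i) and (11), $\mathbb E_P[f\mid Z_w,X_R]$ has slope at most $2\Lambda(b\theta)^r$ in $Z_w$, in absolute value. The error in the mixed difference is therefore at most
$$\tfrac14(2+1+1)\cdot2\theta^r\cdot2\Lambda(b\theta)^r=4\Lambda(2b^2\theta^2)^r\pi_{ij}\le\tfrac14\Lambda\pi_{ij}.\qquad∎$$

**Lemma 14 (One round).** *Fix $X_R$ and a batch $S$, and let $c_{ij}=\operatorname{Cov}_P(X_i,X_j\mid X_R)$. Suppose that $\psi:\{\pm1\}^S\to\mathbb R$ satisfies $\partial_i\partial_j\psi\ge\beta_{ij}$ for real constants $\beta_{ij}$. Then its mean under the joint conditional law, minus its mean under the product of the marginals, is at least $\sum_{i<j}\beta_{ij}c_{ij}$.*

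**Proof.** After subtracting $\sum_{i<j}\beta_{ij}X_iX_j$, we may assume that all $\beta_{ij}=0$. Replace the coordinates by independent copies, from the last to the first. Replacing $X_j$ lowers the mean by the covariance of $X_j$ with $\partial_j\psi$, averaged over the coordinates already replaced. This average is an increasing function of the earlier coordinates. The conditional law is a ferromagnetic Ising model with fields, in which increasing functions have nonnegative covariance (Fortuin, Kasteleyn and Ginibre, 1971). ∎

### D.2 Lower Bound

**Proof of the lower bound in Theorem 5.** Take a rule with $D$ rounds and divergence at most $\varepsilon$. Let $k$ be the least even integer with $m=b^k\ge2D$. If $k>h$, then $D\ge cn$. Otherwise consider the $N=n/m$ blocks of height $k$, and put
$$f_v=\sqrt{m+\Bigl(\sum_{i\in L(v)}X_i\Bigr)^2},\qquad T=\sum_{i<j}\pi_{ij}X_iX_j+\sum_vf_v.$$
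Every sum of distinct $f_v$ is supermodular with $\Lambda=1$, and $T$ is supermodular with $\Lambda=2$. The function $y\mapsto\sqrt{m+y^2}$ is $1$-Lipschitz and has second derivative $m(m+y^2)^{-3/2}$. Hence
$$\partial_i\partial_jf_v\ge\frac m{(f_v+4)^3}\qquad\text{for distinct }i,j\in L(v).\tag{13}$$

*Martingale parts.* For any $f$, decompose along a run
$$f_{R_{t+1}}-f_{R_t}=(\text{martingale difference})-d_t(f).$$
The loss $d_t(f)$ is linear in $f$. It is the difference of means in Lemma 14 for $\psi=f_{R_{t+1}}$. The draws of a round are independent, so the martingale difference has conditional variance at most $\sum_{i\in S_t}\|\partial_i\psi\|_\infty^2$.

By (11) and (12), the martingale part $M$ of $T$ has $\mathbb EM^2\le16n$. Applying this to sequential sampling gives $\operatorname{Var}_PT\le16n$. For $f_v$, the right side of (12) is at most $\alpha_i=\sum_{l\in L(v)}\theta^{\operatorname{dist}(i,l)}$, and
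$$\alpha_i\le2,\qquad\sum_i\alpha_i\le2m,\qquad\sum_{i\notin L(v)}\alpha_i\le m\sum_{r>k}(b\theta^2)^r\le1.\tag{14}$$
The martingale part of $f_v$ thus has variance at most $4m$. By Kolmogorov's inequality, it ever exceeds $40\sqrt m$ with probability at most $1/400$. Let $\mathcal E$ be the event that this happens for at most $N/4$ blocks. Markov's inequality gives $\Pr(\mathcal E)\ge0.99$.

*Losses.* Put $W_t=\sum_{i<j\in S_t}\pi_{ij}c_{ij}$ and $W=\sum_tW_t$. Let $\bar f_{v,t}$ be the maximum of $(f_v)_{R_{t+1}}$ over the values of the batch $S_t$. Lemmas 13 and 14, together with (13) and Jensen's inequality, give
$$d_t(T)\ge\frac{W_t}2+\sum_v\ \sum_{i<j\in S_t\cap L(v)}\frac{m\,c_{ij}}{(\bar f_{v,t}+4)^3}\ge0.\tag{15}$$
Applied to the sum of those $f_v$ with $d_t(f_v)<0$, the same lemmas give
$$\sum_v(-d_t(f_v))_+\le W_t.\tag{16}$$

We claim that on $\mathcal E$,
$$\sum_td_t(T)\ge\Delta:=cN\sqrt m\,\theta^{2k}.\tag{17}$$
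This follows from (15) if $W\ge N\sqrt m\,\theta^{2k}/12$. Otherwise discard three kinds of blocks.

- Discard blocks whose martingale part ever exceeds $40\sqrt m$. There are at most $N/4$ of them.
- Discard blocks with $\sum_t(-d_t(f_v))_+>\sqrt m$. By (16) there are at most $N/12$ of them.
- Discard blocks with more than $\sqrt m$ leaves in some batch. Two of these leaves meet at height at most $k/2$, and by Lemma 12(ii) they add at least $\frac12(\theta^2/(2b))^{k/2}\ge\frac12\sqrt m\,\theta^{2k}$ to $W$. There are at most $N/6$ such blocks.

At least $N/2$ blocks remain. Since $\mathbb E_Pf_v\le\sqrt{3m}$, each of them has $(f_v)_{R_t}\le43\sqrt m$ for all $t$. By (14),
$$\bar f_{v,t}\le(f_v)_{R_t}+2\sum_{i\in S_t}\alpha_i\le47\sqrt m+2.$$
Each block contains at least $m-D\ge m/2$ pairs that share a round, and each such pair has $c_{ij}\ge\frac12\theta^{2k}$. Now (15) gives (17).

*The test.* We have shown that $T-\mathbb E_PT\le M-\Delta\mathbf 1_{\mathcal E}$. The variable $M'=M-\Delta(\mathbf 1_{\mathcal E}-\Pr(\mathcal E))$ has mean zero and second moment at most $32n+0.02\Delta^2$, and $T-\mathbb E_PT\le M'-0.99\Delta$. By Lemma 2,
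$$\frac{0.98\,\Delta^2}{128n+0.08\,\Delta^2}\le e^\varepsilon-1\le2\varepsilon.$$
Hence $\Delta^2\le300\,\varepsilon n$, that is, $n\,m^{-1-4x}\le C\varepsilon$. Since $m\le2b^2D$, the lower bound follows. ∎

### D.3 Upper Bound

**Proof of the upper bound in Theorem 5.** Let $\theta\le b^{-6}$. Run the delay schedule on the subtrees of height $d\le h$, with $\ell=b^d$. It suffices to prove, for all $d$ above a constant, that
$$\mathrm{KL}(P\|Q)\le Cn(\theta^4/b)^d.\tag{18}$$
We then take the least such $d$ that meets the budget, and sample sequentially if this $d$ exceeds $h$.

*Small trees.* Suppose that $h\le3d$. Let $P^0$ be the product of the block marginals. Let $\mu_v$ be the posterior mean of the root of block $v$ given the generated leaves of that block, and let $\delta_i$ be the change in $\mu_{v(i)}$ caused by leaf $i$. The $\delta_i$ do not depend on the delays. Under $P^0$ they are martingale differences within each block and are independent across blocks. Lemma 12(i) gives $|\delta_i|\le2\theta^d$, so
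$$\sum_i|\delta_i|\le\nu:=2n\theta^d\le2\ell^{-3}.$$

The likelihood ratio of the generated leaves between $P$ and $P^0$ is $\Phi(\mu)=\mathbb E_P\prod_v(1+\mu_vZ_v)$, where the expectation is over the block roots with $\mu$ fixed. This polynomial is multilinear and even, and its coefficients are at most $1$ in absolute value. With $K_{vw}=\theta^{\operatorname{dist}(v,w)}$,
$$\Phi=1+\sum_{v<w}K_{vw}\mu_v\mu_w+O(\nu^4),\qquad\frac{\partial\log\Phi}{\partial\mu_v}=\sum_{w\ne v}K_{vw}\mu_w+O(\nu^3).$$
The probability with which the sampler draws a value of leaf $i$ is its conditional probability under $P^0$ times $1+\delta_i\,\partial\log\Phi/\partial\mu_{v(i)}$, with the derivative taken at the start of the round. Multiplying these factors reproduces every quadratic term of $P/P^0$, except those whose two leaves share a round. After averaging over the delays, uniformly in the configuration,
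$$\frac{P-Q}{P^0}=\sum_{i<j,\ v(i)\ne v(j)}K_{v(i)v(j)}\Pr(t(i)=t(j))\,\delta_i\delta_j+O(\nu^4).$$
Each probability is at most $1/\ell$, and the products $\delta_i\delta_j$ are orthogonal under $P^0$. Also $Q/P^0\ge1/2$ for large $d$. Therefore
$$\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)\le C\theta^{4d}\sum_{v<w}K_{vw}^2+C\nu^8.$$
The sum is at most $Cn/\ell$, and $\nu^8\le256\,\ell^{24}\theta^{8d}\le256\,\theta^{4d}$. This proves (18) for $h\le3d$.

*Large trees.* Suppose that $h>3d$. Let $P'$ be the product of the leaf laws of the subtrees of height $3d$. Let $Q'$ be the output law of the same schedule run with the conditionals of $P'$. It is a product of the laws just analyzed, so $\mathrm{KL}(P'\|Q')\le Cn(\theta^4/b)^d$.

Let $w$ be the ancestor of a leaf $i$ at height $3d$. Both $P(X_i\mid X_R)$ and $P'(X_i\mid X_R)$ are averages of the two numbers $P(X_i\mid X_{R\cap L(w)},Z_w=\pm1)$. These are at least $(1-\theta)/2$ and differ by at most $\theta^{3d}$. The two conditionals thus have $\chi^2$ divergence at most $C\theta^{6d}$ in either direction. Proceeding leaf by leaf gives
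$$\mathrm{KL}(P\|P')\le Cn\theta^{6d},\qquad\sum\frac{(Q'_\omega)^2}{Q_\omega}\le(1+C\theta^{6d})^n\quad\text{for every }\omega,$$
where the sum is over configurations. By joint convexity, the second bound also holds for the mixtures $Q'$ and $Q$.

Since $\log(P'/Q')$ is a sum over subtrees, $\mathrm{KL}(P\|Q')=\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|Q')$. Jensen's inequality gives
$$\mathrm{KL}(P\|Q)=2\,\mathrm{KL}(P\|Q')+\mathbb E_P\log\frac{(Q')^2}{PQ}\le2\,\mathrm{KL}(P\|Q')+\log\sum\frac{(Q')^2}{Q}.$$
As $\theta^6\le\theta^4/b$, this proves (18). ∎

## Appendix E. Generation with a Plan

This appendix proves Theorem 7. The descent in its first step follows the unseparated-pair argument of Wen, Liang and Lu (2026). Here the pair must also be visible from the leaves.

**Proof of Theorem 7.** Suppose that the rule uses at most $k\le h$ rounds. Fix a run and a node $v$ of height $k$.

Start at $w=v$, and let $t$ be the first round that touches the subtree of $w$. If this round touches fewer than two child subtrees, move $w$ to the root of an untouched one and repeat. Each move increases $t$. After $k$ moves we would reach a leaf that is generated after round $k$, which is impossible. The descent therefore stops at a node $w$ whose subtree is untouched before round $t$, while $S_t$ meets two of its child subtrees.

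In each of these two subtrees choose a node of $S_t$ of least height, and call these nodes $i$ and $j$. No strict descendant of $i$ lies in $R_{t+1}$. Hence every $l\in L(i)$ has $\mathbb E_P[X_l\mid Z_{R_{t+1}}]=\rho^{\operatorname{dist}(i,l)}Z_i$, and Lemma 8(ii) gives $(a_t)_{vi}\ge\rho^k$. The same holds for $j$. The path from $i$ to $j$ avoids $R_t$, so $(C_t)_{ij}\ge\kappa(\kappa\rho)^{2k}$ by Lemma 8(iv).

Summing over $v$ gives $\mathcal D\ge ne^{-Ck}$ on every run. By (6), $\|\Gamma\|_F^2\le ne^{Ck}\,\Xi_h$. Proposition 3 and $\mathrm{KL}(P\|Q)\le1/2$ now imply
$$e^{Ck}\ge\frac n{\Xi_h}\ge\frac{\min\{b,\rho^{-4}\}^h}{h+1}.$$
Thus $k\ge ch$ for large $h$, and $k\ge1$ covers the remaining heights. ∎

## References

N. Anari, R. Gao and A. Rubinstein. Parallel sampling via counting. *STOC*, 2024.

J. Austin, D. Johnson, J. Ho, D. Tarlow and R. van den Berg. Structured denoising diffusion models in discrete state-spaces. *NeurIPS*, 2021.

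H. Ben-Hamu, I. Gat, D. Severo, N. Nolte and B. Karrer. Accelerated sampling from masked diffusion models via entropy bounded unmasking. 2025.

T. Christofides and E. Vaggelatou. A connection between supermodular ordering and positive/negative association. *Journal of Multivariate Analysis*, 88, 2004.

C. Fortuin, P. Kasteleyn and J. Ginibre. Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics*, 22, 1971.

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97, 1975.

S. Karlin and Y. Rinott. M-matrices as covariance matrices of multinormal distributions. *Linear Algebra and its Applications*, 52/53, 1983.

F. T. Leighton, B. Maggs and S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14, 1994.

D. Li, B. Jin and X. Wei. Randomization beyond deterministic adaptivity in parallel sampling. arXiv:2610.03335, 2026.

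D. Li, B. Jin, X. Wei and H. Wang. Interaction retention and output-likelihood training in parallel sampling. arXiv:2611.28858, 2026.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173, 2000.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

C. Wen, W. Liang and J. Lu. The price of not planning: Parallel sampling depth peaks at the reconstruction threshold. arXiv:2611.21285, 2026.

C. Wen, W. Liang, J. Lu and Z. Lin. Serial depth of adaptive parallel sampling: Lower bounds and schedules for masked diffusion models. arXiv:2608.25505, 2026.

T. Wu. KL before and after mixing: A round-complexity separation in parallel sampling. arXiv:2610.13924, 2026.
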